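# Truncated Noisy Best Response in Two-Player Submodular Games: A Short Proof of the Safety and Performance Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two agents who use marginal contribution utilities to maximize a normalised, non-decreasing submodular objective with optimal value 1. In a Truncated Noisy Best-Response (TNBR) algorithm, the updating agent randomizes over all actions whose payoff is within $\beta\in[0,\frac12)$ of the best. Singh and Brown proved "Performance" bounds on the best state of each recurrent class, "Safety" bounds on the worst state, and a trade-off between the two. We give a short, self-contained proof of all these bounds, with the same constants and strict inequalities. It consists of one inequality for best-response values, applied to three pairs of action profiles. The proof also shows that the Safety bound $\frac12-\frac{3\beta}{2}$ holds as soon as both agents have updated. For $0<\beta<\frac13$, set cover examples show that the Safety bounds are sharp.

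## 1 Introduction

One way to coordinate a multi-agent system is to give each agent a local utility function and let the agents learn to play the resulting game [3]. With marginal contribution utilities and a non-decreasing submodular objective, every Nash equilibrium (NE) attains at least half of the optimal value [8], and equilibria near this bound are unstable [5]. Singh and Brown [6, 7] designed TNBR algorithms to escape such equilibria. Their agents make mistakes, but no mistake costs more than a noise parameter $\beta$.

The main results of [7] concern two-player games of this kind, with optimal value 1 and $0\le\beta<\frac12$. Call a recurrent class of the algorithm *sub-optimal* if it contains no optimal action profile. We prove those results in the following form.

- *(Performance)* Every recurrent class contains an NE of value greater than $\frac12+\beta$ (Theorem 1).
- *(Safety)* Every recurrent profile has value at least $\frac12-\frac{3\beta}2$. In a sub-optimal class, the value exceeds $\frac12-\frac\beta2$ (Theorem 2).
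- *(Trade-off)* The worst value in any recurrent class and the best value in any sub-optimal class add up to more than $1$. The sum exceeds $1+\beta$ if both classes are sub-optimal (Theorem 3).

These statements contain Theorems 2–5 of [7].

The only earlier proofs we know are those of [7] and its conference version [6], which are essentially the same. They single out the agent with the most damaging deviation from the optimum. For optimal classes, they derive a bound in terms of that deviation and then minimize it by cases. For sub-optimal classes, they use a separate case analysis and an argument by contradiction. Each trade-off takes a further argument.

We instead keep the agents symmetric and bound the *sum* of their best-response values, evaluated at two possibly different profiles (Lemma 1). Each theorem is then a choice of two profiles, and one calculation gives both Safety bounds.

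The ingredients are not new. Subadditivity of the objective, the exclusion of optimal actions from sub-optimal classes, and looking back to the other agent's update all occur in [6, 7]. We prove what we need of them from the definitions. Comparing each agent with its optimal action and summing is the argument of Vetta [8], and the principle that stability improves his bound is due to Seaton and Brown [5]. Related work studies welfare after every player has moved [4], on recurrent classes of best-response dynamics [2], and under perturbed responses [1]. Our contribution is the reduction to one inequality, together with the examples of Section 5.

## 2 Model

We use the model of [7]. Agent $i\in\{1,2\}$ has an action set $\mathcal A_i$ of subsets of a finite set, with $\emptyset\in\mathcal A_i$. We write $(x,a_{-i})$ for the profile obtained from $a=(a_1,a_2)$ when agent $i$ switches to $x$. The system objective $W:\mathcal A_1\times\mathcal A_2\to[0,1]$ is non-decreasing and submodular, with $W(\emptyset,\emptyset)=0$ and $\max W=1$. The utility of agent $i$ is its marginal contribution
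$$U_i(a)=W(a)-W(\emptyset,a_{-i}).$$

The subtracted term does not depend on $a_i$. Hence a unilateral deviation changes the deviator's utility and $W$ by the same amount. Define the *best-response value*
$$V_i(a):=\max_{x\in\mathcal A_i}W(x,a_{-i}),$$
which depends only on $a_{-i}$. A profile $a$ is an NE exactly when $V_1(a)=V_2(a)=W(a)$.

Fix an optimal profile $o=(o_1,o_2)$, and put $s_1:=W(o_1,\emptyset)$ and $s_2:=W(\emptyset,o_2)$. For every profile $a$ and agent $i$,
$$W(o_i,a_{-i})\ge s_i\qquad\text{and}\qquad s_1+s_2\ge1. \tag{1}$$
The first inequality is monotonicity. The second is submodularity:
$$1-s_2=W(o_1,o_2)-W(\emptyset,o_2)\le W(o_1,\emptyset)-W(\emptyset,\emptyset)=s_1 .$$
The proofs of the theorems use these two assumptions only through (1).

## 3 Truncated Noisy Best Response Algorithms

As in [7, Section 3], the noise parameter satisfies $0\le\beta<\frac12$. The actions whose utility is within $\beta$ of a best response form the neighbourhood
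$$\mathcal N_i^\beta(a_{-i})=\{x\in\mathcal A_i:\ W(x,a_{-i})\ge V_i(a)-\beta\}.$$

**Definition 1** ([7]). A *TNBR algorithm* starts from an arbitrary profile. At each step, a uniformly random agent $i$ *updates*: it draws its next action from $\mathcal N_i^\beta(a_{-i})$, where $a$ is the current profile. The draw follows a fixed rule that gives every action in the neighbourhood positive probability.

An update may leave the action unchanged. By the definition of the neighbourhood,
$$V_i(a)\le W(a)+\beta\quad\text{whenever $a$ results from an update of agent $i$.} \tag{2}$$

The profiles form a finite Markov chain. A *recurrent class* is a nonempty set of mutually reachable profiles that the chain cannot leave. Reachability is determined by the neighbourhoods, so the classes do not depend on the drawing rule; this is Theorem 1 of [7]. A class is *optimal* if it contains a maximizer of $W$, and *sub-optimal* otherwise. For a class $\mathcal R$, write
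$$m(\mathcal R):=\min_{a\in\mathcal R}W(a),\qquad M(\mathcal R):=\max_{a\in\mathcal R}W(a).$$

## 4 The Recurrent Classes of TNBR Algorithms

Throughout this section, fix a two-player game as in Section 2 and a TNBR algorithm with $0\le\beta<\frac12$. The letters $i$ and $j$ denote the two agents, in either order.

**Lemma 1.** *Let $a$ and $b$ be any profiles. Let $k\in\{0,1,2\}$ be the number of entries of the pair $(a,b)$ that lie in sub-optimal classes. Then*
$$V_i(a)+V_j(b)\ge 1+k\beta,$$
*and the inequality is strict if $k\ge1$.*

**Proof:** By (1), $V_i(a)\ge W(o_i,a_{-i})\ge s_i$. If $a$ lies in a sub-optimal class, then $o_i\notin\mathcal N_i^\beta(a_{-i})$. Otherwise agent $i$ could play $o_i$, agent $j$ could reply with the best response $o_j$, and the class would contain $o$. For such $a$, therefore, $V_i(a)>W(o_i,a_{-i})+\beta\ge s_i+\beta$. The same reasoning applies to $V_j(b)$. Add the two estimates and use $s_1+s_2\ge1$. ∎

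### 4.1 Every class contains a high-quality NE

We first pair the best profile of a class with itself.

**Theorem 1.** *In every recurrent class $\mathcal R$, each profile of value $M(\mathcal R)$ is an NE, and*
$$M(\mathcal R)>\tfrac12+\beta .$$

**Proof:** Let $c\in\mathcal R$ have value $M(\mathcal R)$. A best response from $c$ stays in $\mathcal R$, so
$$V_1(c)=V_2(c)=W(c)=M(\mathcal R), \tag{3}$$
and $c$ is an NE. If $\mathcal R$ is optimal, then $M(\mathcal R)=1>\frac12+\beta$. Otherwise Lemma 1, applied to $(c,c)$, gives $2M(\mathcal R)>1+2\beta$. ∎

An absorbing state is a recurrent class with one element. It is therefore an NE of value greater than $\frac12+\beta$, which is Theorem 2 of [7].

### 4.2 Every class has a Safety guarantee

Next we pair the profiles produced by the two agents' most recent updates.

**Theorem 2.** *Every recurrent class $\mathcal R$ satisfies*
$$m(\mathcal R)\ge\tfrac12-\tfrac{3\beta}2. \tag{4}$$
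*If $\mathcal R$ is sub-optimal, then*
$$m(\mathcal R)>\tfrac12-\tfrac\beta2. \tag{5}$$

**Proof:** Let $a\in\mathcal R$. Starting from $a$, let each agent update once, and then return to $a$. This path stays in $\mathcal R$. Let $i$ be the agent who updates last on the path, and let $b$ be the profile just after the last update of agent $j$. Then $b_j=a_j$, so $W(b)\le V_i(a)$. Applying (2) at $a$ and at $b$ gives
$$V_i(a)\le W(a)+\beta,\qquad V_j(b)\le W(b)+\beta\le W(a)+2\beta. \tag{6}$$
Hence $2W(a)+3\beta\ge V_i(a)+V_j(b)$. By Lemma 1, the right side is at least $1$, and it exceeds $1+2\beta$ if $\mathcal R$ is sub-optimal. ∎

Inequality (4) gives Theorem 4 of [7], and (5) is the first part of Theorem 3 of [7].

**Remark 1.** The proof of (4) uses recurrence only to find a path on which both agents update. So on every trajectory, $W\ge\frac12-\frac{3\beta}2$ from the moment both agents have updated. For $t\ge1$, this has happened by step $t$ with probability $1-2^{1-t}$.

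**Remark 2.** We do not need the game-dependent bound in Lemma 2 of [7], but it also follows. By (1) and (6), $W(a)\ge s_i-\beta$ and $W(a)\ge s_j-2\beta$. The lowest value of a unilateral deviation from $o$ is $\underline x=\min\{s_1,s_2\}$, and $\max\{s_1,s_2\}\ge\max\{\underline x,1-\underline x\}$. Thus $W(a)$ is at least $\underline x-\beta$ and at least $\max\{\underline x,1-\underline x\}-2\beta$.

### 4.3 Poor Safety forces good Performance

Finally we pair the worst profile of one class with the best profile of a sub-optimal class.

**Theorem 3.** *Let $\mathcal R$ be a recurrent class and $\mathcal S$ a sub-optimal class, possibly equal to $\mathcal R$. Then*
$$m(\mathcal R)+M(\mathcal S)>1. \tag{7}$$
*If $\mathcal R$ is also sub-optimal, then*
$$m(\mathcal R)+M(\mathcal S)>1+\beta. \tag{8}$$

**Proof:** Take $a\in\mathcal R$ of value $m(\mathcal R)$ and $c\in\mathcal S$ of value $M(\mathcal S)$. Being recurrent, $a$ results from an update of some agent $i$. By (2) and (3),
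$$m(\mathcal R)+\beta+M(\mathcal S)\ge V_i(a)+V_j(c).$$
By Lemma 1, the right side exceeds $1+\beta$, and it exceeds $1+2\beta$ if $\mathcal R$ is sub-optimal. ∎

If $m(\mathcal S)=\frac12-\delta$, then (8) with $\mathcal R=\mathcal S$ gives $M(\mathcal S)>\frac12+\beta+\delta$. This is the second part of Theorem 3 of [7]. If an optimal class has $m(\mathcal R)=\frac12-\beta-\delta$, then (7) gives $M(\mathcal S)>\frac12+\beta+\delta$ for every sub-optimal class $\mathcal S$. This is the "waterbed" result, Theorem 5 of [7]. Neither deduction restricts $\delta$.

The proof shows the cause of the waterbed effect. An update of agent $i$ can produce a poor profile only if $s_i$ is small. Then $s_j\ge1-s_i$ is large, and a class can keep agent $j$ away from $o_j$ only by offering it a value above $s_j+\beta$.

## 5 Examples

The proof of the guarantees is now complete. This section shows that it loses nothing in (4), (5) or (8) when $0<\beta<\frac13$. The examples are weighted set cover games, in which $W(a_1,a_2)$ is the total weight of $a_1\cup a_2$. They are constructed in the Appendix.

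**Proposition 1.** *Let $0<\beta<\frac13$.*

*(i) Some two-player weighted set cover game has an optimal class $\mathcal R$ with $m(\mathcal R)=\frac12-\frac{3\beta}2$.*

*(ii) For each $\varepsilon$ with $0<\varepsilon<\frac12-\frac{3\beta}2$, some such game has a sub-optimal class $\mathcal S$ with $m(\mathcal S)=\frac12-\frac\beta2+\varepsilon$ and $m(\mathcal S)+M(\mathcal S)=1+\beta+2\varepsilon$.*

It is observed in [6, Theorem 3] that equality in (4) requires $\underline x=\frac12-\frac\beta2$. Both examples use this value.

## 6 Discussion and Conclusions

For two players, the Performance, Safety and trade-off theorems of [7] are three instances of Lemma 1. The restriction to two agents matters in two steps. In Lemma 1, once one agent plays its part of $o$, a single best response completes the optimum. In Theorem 2, the profiles $a$ and $b$ differ in at most one agent's action. Neither step carries over directly to three or more agents, and we make no claim about that case.

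## APPENDIX: Proof of Proposition 1

Put $u=\frac{1+\beta}2$ and $v=\frac{1-\beta}2$, so that $u+v=1$ and $u-v=\beta$. Actions are subintervals of $[0,1]$, and $W$ is the length of their union. Cutting $[0,1]$ at the finitely many endpoints turns this into a weighted set cover game. Both games use the interval $p=[u+\beta,1]$, whose length is $v-\beta=\frac12-\frac{3\beta}2>0$.

**Part (i).** Choose $0=t_0<t_1<\dots<t_n=v$ with gaps at most $\beta$. For $0\le\ell\le n$, let
$$x_\ell=[t_\ell,\,u+t_\ell],\qquad y_\ell=[u+t_\ell,\,1],$$
and let $q=[v,u]$. Agent 1 has actions $\emptyset,p,x_0,\dots,x_n$. Agent 2 has actions $\emptyset,q,y_0,\dots,y_n$.

We have $W(x_\ell,y_r)=1-\max\{t_\ell,t_r\}$. Every $x_\ell$ contains $q$, while $y_0$ contains $p$ and every $y_r$. The best-response values are therefore as follows.

- For agent 1, the value is $1-t_r$ against $y_r$, and $u$ against $q$ or $\emptyset$. The action $x_0$ attains it in each case.
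- For agent 2, the value is $1-t_\ell$ against $x_\ell$, and $v$ against $p$.

Since $x_0$ is always a best response, the optimum $(x_0,y_0)$ is reachable from every profile. The profiles reachable from it thus form an optimal class $\mathcal R$.

The updates $(x_\ell,y_\ell)\to(x_{\ell+1},y_\ell)\to(x_{\ell+1},y_{\ell+1})$ fall short of a best response by $t_{\ell+1}-t_\ell\le\beta$ and by $0$. Hence $(x_n,y_n)\in\mathcal R$. Continue with
$$(x_n,y_n)\to(x_n,q)\to(p,q)\to(p,\emptyset).$$
These updates give the values $u$, $v$ and $v-\beta$, against best-response values $u$, $u$ and $v$. All three are allowed, so $m(\mathcal R)\le v-\beta$. Equality follows from (4).

**Part (ii).** Agent 1 has actions $o_1=[0,u]$, $x=[v,1]$, $p$ and $\emptyset$. Agent 2 has actions $o_2=[u,1]$, $y=[v-\beta-\varepsilon,u]$, $z=[v-\beta-\varepsilon,v]$ and $\emptyset$. The objective is
$$
\begin{array}{c|cccc}
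 & o_2 & y & z & \emptyset\\ \hline
o_1 & 1 & u & u & u\\
x & u & u+\beta+\varepsilon & u+\beta+\varepsilon & u\\
p & v & u+\varepsilon & v+\varepsilon & v-\beta\\
\emptyset & v & 2\beta+\varepsilon & \beta+\varepsilon & 0
\end{array}
$$
Since $u-v=\beta>0$ and $2\beta<u$, the table gives
$$\mathcal N_1^\beta(y)=\{x,p\},\qquad \mathcal N_1^\beta(z)=\{x\},\qquad \mathcal N_2^\beta(x)=\mathcal N_2^\beta(p)=\{y,z\}.$$
So the chain cannot leave $\mathcal S=\{x,p\}\times\{y,z\}$. The transitions $(x,z)\leftrightarrow(x,y)\leftrightarrow(p,y)\leftrightarrow(p,z)$ show that $\mathcal S$ is a recurrent class. It is sub-optimal because $M(\mathcal S)=u+\beta+\varepsilon<1$. Finally, $m(\mathcal S)=v+\varepsilon$, so $m(\mathcal S)+M(\mathcal S)=1+\beta+2\varepsilon$. ∎

## References

[1] M.-F. Balcan, A. Blum and Y. Mansour. The price of uncertainty. In *ACM Conference on Electronic Commerce*, 2009.

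[2] M. Goemans, V. Mirrokni and A. Vetta. Sink equilibria and convergence. In *46th IEEE Symposium on Foundations of Computer Science*, 2005.

[3] J. R. Marden and J. S. Shamma. Game theory and distributed control. In *Handbook of Game Theory with Economic Applications*, volume 4, pages 861–899. Elsevier, 2015.

[4] V. S. Mirrokni and A. Vetta. Convergence issues in competitive games. In *APPROX-RANDOM*, 2004.

[5] J. H. Seaton and P. N. Brown. On the intrinsic fragility of the price of anarchy. *IEEE Control Systems Letters*, 7:3573–3578, 2023.

[6] V. Singh and P. N. Brown. ABRA: An algorithm which cannot converge to low-quality Nash equilibria. In *63rd IEEE Conference on Decision and Control*, pages 1745–1750, 2024. arXiv:2609.11889.

[7] V. Singh and P. N. Brown. Truncated noisy best-response algorithms: Toward game theoretic learning with safety guarantees. arXiv:2609.11863, 2026.

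[8] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *43rd IEEE Symposium on Foundations of Computer Science*, pages 416–425, 2002.
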